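# Existence of Optimal Controls for a Class of Explosive Integral Equations with Application to Parabolic Boundary Control

Claude

*Autonomous unpublished manuscript*

**Summary:** We study control problems with final observation for scalar Hammerstein equations with a completely monotone weakly singular kernel, a bounded additive control and a nondecreasing nonlinearity of arbitrary growth. The state may blow up while the objective stays finite. Under a growth condition on the target, an optimal control exists whenever a feasible one does. For the one-dimensional heat equation with such a boundary nonlinearity, every bounded target satisfies the condition, and the states of all stationary controls then obey a common bound. For the nonlinearity $|z|^{p-1}z+\lambda$ with $p>3$, existence persists for targets in $L_{p-1}$ and can fail for a target lying in every $L_r$, $r<p-1$.

**AMS Subject Classification:** Primary: 49J21, 49J20; Secondary: 45D05, 35B44, 49K21

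**Key words:** Existence of optimal controls, blow-up, weakly singular integral equation, nonlinear boundary condition.

## 1. Introduction

Goldberg and Tröltzsch [6] derived second order optimality conditions for weakly singular Hammerstein equations and applied them to boundary control of the heat equation. They do not restrict the growth or the sign of the nonlinearity, so a control need not have a state on the whole time interval. In their example the final temperature is observed in $L_2$, but the target is taken from $L_\infty$ in order to obtain a bounded multiplier. Does this problem have an optimal control, or can it be best to let the state explode at the final time? The objective does not visibly prevent this: for the boundary flux $z^p$ with $p>3$, a blow-up profile can belong to $L_2$.

Control of explosive equations goes back to Lions [9]. The closest work is that of Amann and Quittner [1], who treat final observation for superlinear parabolic equations; see [2] for nonlinear boundary conditions and irregular data. In [1] existence follows from a priori estimates, under essentially optimal conditions that tie the growth of the nonlinearity to the observed norm. By scaling, the corresponding condition for the example of [6] is $p<3$. The theory of controlled singular Volterra equations in Lin and Yong [8] works under conditions that exclude blow-up.

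We show that, for nondecreasing nonlinearities and additive controls, *a bounded target makes every growth condition unnecessary*. We also find the exact integrability of the target needed for power laws. Our setting is scalar and has box constraints, so it does not contain the multidimensional results of [1]. The bounds come from the first order optimality condition together with a quantitative form of complete blow-up. For uncontrolled equations, complete blow-up is studied in Baras and Cohen [3] and Fila and Guo [5], and blow-up for Volterra equations in Vergara and Zacher [10].

The problem is to minimize

$$J(u)=\tfrac12\|Sw-q\|_H^2+\int_0^T f(x(t),u(t),t)\,dt \tag{1.1}$$

subject to

$$x(t)=c(t)+\int_0^t k(t-s)\,w(s)\,ds,\qquad w=\varphi(x)+u, \tag{1.2}$$

$$u\in U_{ad}=\{u\in L_\infty(0,T)\mid u_1\le u(t)\le u_2\}. \tag{1.3}$$

Here $H$ is a real Hilbert space, $q\in H$ and $u_1<u_2$. A control $u\in U_{ad}$ is *feasible* if (1.2) has a continuous solution on $[0,T]$, and *optimal* if it minimizes $J$ among feasible controls. We assume:

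**(A1)** $k$ is completely monotone on $(0,\infty)$. For some $\alpha\in(0,1)$, the functions $t^\alpha k(t)$ and $-t^{1+\alpha}k'(t)$ lie between positive constants on $(0,2T]$. Moreover,
$$Sw=\int_0^T w(s)\,e(T-s)\,ds,\qquad\text{where } e:(0,T]\to H,\quad (e(t),e(s))=k(t+s).$$

**(A2)** $\varphi\in C^1(\mathbb R)$ is nondecreasing and $c$ is Lipschitz. The function $f\ge0$ is convex in $u$, and $f,f_x,f_u$ are continuous. There is $L$ such that $|c|,|c'|,|f_u|\le L$ and $f_x\operatorname{sgn}x\ge-L$.

**(A3)** There is a feasible control $\bar u$. Its state is denoted by $\bar x$.

Assumption (A1) covers the heat equation (Section 4). It also covers all Abel kernels $t^{-\alpha}$: write $k(t)=\int e^{-\sigma t}d\mu(\sigma)$ and take $H=L_2(\mu)$.

We write $\|\cdot\|$ for the $L_\infty$-norm and $Kw$ for the integral in (1.2). We extend $c$ by constants outside $[0,T]$ and put

$$R=\max(|u_1|,|u_2|),\qquad \kappa(t)=\int_0^t k(s)\,ds,\qquad \eta(\tau)=(q,e(\tau)).$$

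Thus $\kappa(t)$ is comparable to $t^{1-\alpha}$, and $(S^*q)(t)=\eta(T-t)$.

The following standard facts are used freely (cf. [7]).

- Every bounded control has a unique maximal continuous solution, its *state*, which can be continued as long as it is bounded.
- Larger controls have larger states. For bounded $b\ge0$, the solution of $y=K(by)+r$ is monotone in $r$.
- On compact intervals of existence the state is differentiable with respect to $u\in L_\infty$, and it is continuous under bounded $L_1$-convergence of the controls.

Finally, the assumptions are preserved if we change the signs of $x,u,c,q$ and replace $\varphi(x)$ by $-\varphi(-x)$ and $f(x,u,t)$ by $f(-x,-u,t)$. We refer to this as *symmetry*.

## 2. Levels of No Return for (1.2)

In this section we show that no control can bring a state back from a high level. We begin with a familiar maximum principle.

**Lemma 1:** *Let $w\in L_\infty(0,t)$ and $Kw\ge-B$ on $[0,t]$, where $B\ge0$. Then $\int_0^t k(t+h-s)w(s)\,ds\ge-B$ for all $h>0$.*

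**Proof:** Since $k$ is completely monotone, locally integrable and unbounded at $0$, there is a nonnegative, nonincreasing, locally integrable $\ell$ with $k*\ell=1$ [7, Chapter 5, Theorem 5.4]. Put $k_h=k(\cdot+h)$. The function
$$\Pi(r)=(\ell*k_h)(r)=1-\int_0^h\ell(r+s)k(h-s)\,ds$$
is nondecreasing, with $\Pi(0)=0$ and $\Pi\le1$. From $k*\Pi=1*k_h$ we get $k_h=k*d\Pi$. Hence the integral in question equals $\int_0^t(Kw)(t-r)\,d\Pi(r)\ge-B$. ■

**Theorem 1:** *Assume (A1) and (A2). For each $\varepsilon\in(0,1/2]$ there is $A_\varepsilon$, independent of $\varphi$ and of $u\in U_{ad}$, with the following property. Let $A\ge A_\varepsilon$, and suppose that the state first leaves $(-A,A)$ at time $t_A$, with $x(t_A)=A$. Then*

$$c(t+\tau)+\int_0^t k(t+\tau-s)w(s)\,ds\ \ge\ (1-\varepsilon)A-(\varphi(A)+R)\,\kappa(\tau) \tag{2.1}$$

*for all $t\ge t_A$ in the interval of existence and all $\tau\in[0,T]$. In particular, $x(t)\ge(1-\varepsilon)A$ for these $t$.*

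**Proof:** Let $A>4L$. For $a\in[A/2,A]$, let $t_a$ be the first time at which $x=a$, and put $W=W(a)=\varphi(a)+R$. On $[0,t_a]$ we have $w\le W$ and $|Kw|\le2A$, while $(Kw)(t_a)\ge A/4$. Consequently

$$W\kappa(t_a)\ge A/4,\qquad W\ge W_*:=\frac{A}{4\kappa(T)}. \tag{2.2}$$

We put $\delta=W^{-1/2}$ and take $A$ so large that $\sqrt{W_*}\ge\max(2,\,4R,\,L/k(2T))$. The positive constants $c_i$, $C$, $C_0$ below depend only on $k$ and $T$.

*Step 1: The memory term.* Define
$$\mu(h)=c(t_a+h)+\int_0^{t_a}k(t_a+h-s)w(s)\,ds.$$
We claim that

$$\mu(h)+(1-\delta)W\kappa(h)\ge a-C_0\,\delta^{1/\alpha}A,\qquad 0\le h\le2T. \tag{2.3}$$

Let $\vartheta=W\kappa(h)/A$. Lemma 1 gives $\mu(h)\ge-3A$, which proves (2.3) if $\vartheta\ge8$. Suppose that $\vartheta<8$. Since $x(t_a)=a$,
$$\mu(h)+W\kappa(h)=a+c(t_a+h)-c(t_a)+\Gamma,$$
where
$$\Gamma=W\int_{t_a}^{t_a+h}k(\sigma)\,d\sigma+\int_0^{t_a}\big(k(\sigma)-k(\sigma+h)\big)\big(W-w(t_a-\sigma)\big)\,d\sigma .$$
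Both integrands are nonnegative. Let $\rho$ be the largest number in $(0,t_a]$ with $W\kappa(\rho)\le8A$. We show that

$$\Gamma\ge c_1A\min(h/\rho,1). \tag{2.4}$$

If $\rho=t_a$, the first term of $\Gamma$ is at least $Wk(2\rho)\min(h,\rho)$, and (2.4) follows from (A1) and (2.2).

If $\rho<t_a$, then $W\kappa(\rho)=8A$. By Lemma 1, $\int_\rho^{t_a}k(\sigma)w(t_a-\sigma)\,d\sigma\ge-2A$. Together with $(Kw)(t_a)\le2A$ this yields
$$\int_0^\rho k(\sigma)\big(W-w(t_a-\sigma)\big)\,d\sigma\ge4A.$$
By (A1), $k(\sigma)-k(\sigma+h)\ge c_2\min(h/\rho,1)\,k(\sigma)$ for $\sigma\le\rho$. So (2.4) holds in this case too.

Now $\vartheta\le8\kappa(h)/\kappa(\rho)\le C(h/\rho)^{1-\alpha}$ and $\vartheta<8$. Hence (2.4) gives $\Gamma\ge c_3A\vartheta^{1/(1-\alpha)}$. Furthermore,
$$|c(t_a+h)-c(t_a)|\le L\kappa(h)/k(2T)\le\delta\vartheta A.$$
The left side of (2.3) is therefore at least $a+A\big(c_3\vartheta^{1/(1-\alpha)}-2\delta\vartheta\big)$. Young's inequality proves (2.3).

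*Step 2: Choice of the level.* We adapt the proof of Borel's lemma on the growth of monotone functions [4]. Put $a'=a-2C_0\delta^{1/\alpha}A$, and call $a$ *good* if
$$\varphi(a')-R\ge(1-\delta)W(a).$$
If $a$ is not good, then
$$W(a')<W-\sqrt W+2R\le(\sqrt W-1/4)^2.$$
Start with $a_0=A$ and set $a_{j+1}=a_j'$ as long as $a_j$ is not good. If $a_0,\dots,a_n$ lie in $[A/2,A]$, then $\sqrt{W(a_j)}\ge\sqrt{W_*}+(n-j)/4$. Hence
$$A-a_n'\le2C_0A\sum_{i\ge0}\big(\sqrt{W_*}+i/4\big)^{-1/\alpha}.$$
The series converges because $\alpha<1$, and its sum tends to zero as $A\to\infty$. We choose $A_\varepsilon$ so that the right side is at most $\varepsilon A$ for $A\ge A_\varepsilon$.

By induction the sequence stays in $[(1-\varepsilon)A,A]$. It terminates, because $n\le4\sqrt{W(A)}$. Thus there is a good $a\le A$ with $a'\ge(1-\varepsilon)A$.

*Step 3: Conclusion.* Fix this $a$. Suppose that $x$ falls to $a'$, for the first time after $t_a$, at $t_a+h$. Then $w\ge(1-\delta)W$ on $[t_a,t_a+h]$, and (2.3) gives $x(t_a+h)>a'$, a contradiction. Hence $w\ge(1-\delta)W$ at all times after $t_a$.

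With $h=t+\tau-t_a$, the left side of (2.1) is now at least
$$\mu(h)+(1-\delta)W\big(\kappa(h)-\kappa(\tau)\big)\ge a'-W\kappa(\tau).$$
This proves (2.1). ■

Put $A_0=A_{1/2}$; we may assume that $A_\varepsilon\ge A_0$. Call a state *upper* if $x>-A_0$ throughout its interval of existence, and *lower* if $x<A_0$ throughout. By Theorem 1 and symmetry, **every state is upper or lower**. For an upper state,
$$w\ge-C_1,\qquad C_1:=|\varphi(-A_0)|+R .$$

Let an upper state exist on $[0,T)$, and let $A=x(t)\ge A_0$. Theorem 1 and (2.2) give $w\ge\varphi(A/2)-R\ge A/(4\kappa(T))-2R$ on $[t,T)$. Therefore

$$x(t)\le\max\Big\{A_0,\ 4\kappa(T)\Big(2R+\frac1{T-t}\int_0^T(w+C_1)\,ds\Big)\Big\},\qquad t<T. \tag{2.5}$$

A bound on $\int w$ thus confines any blow-up to the final time.

## 3. Existence and A Priori Bounds for (1.1–3)

We first admit blow-up at $T$ and then show that it does not pay. Let $\mathcal E$ be the set of $u\in U_{ad}$ whose state exists on $[0,T)$ and satisfies
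$$\int_0^T\!\!\int_0^T k(2T-s-r)\,|w(s)|\,|w(r)|\,ds\,dr<\infty,\qquad \int_0^T f(x,u,t)\,dt<\infty .$$
For $u\in\mathcal E$ we have $w\in L_1(0,T)$, and $Sw=\lim_{t\uparrow T}S(w1_{[0,t]})$ exists in $H$. So $J$ is defined on $\mathcal E$, and we put $J=+\infty$ elsewhere. The feasible controls are exactly the elements of $\mathcal E$ with bounded state.

We call $u\in\mathcal E$ *stationary* if
$$\liminf_{\theta\downarrow0}\ \theta^{-1}\big(J(u+\theta(\tilde u-u))-J(u)\big)\ge0\qquad\text{for all }\tilde u\in U_{ad}.$$
For feasible $u$ this is the first order condition (3.2–3) of [6]. Locally optimal controls and minimizers of $J$ on $\mathcal E$ are stationary.

Let $u\in\mathcal E$ have an upper state, and put
$$Z(t)=(Sw,e(T-t))=\int_0^T k(2T-t-s)w(s)\,ds,\qquad t<T.$$
Since $w\ge-C_1$,

$$Z(t)\ge k(2T)\int_0^T(w+C_1)\,ds-C_1\kappa(T). \tag{3.1}$$

If the state exceeds a level $A\ge A_\varepsilon$, then letting $t\uparrow T$ in (2.1) gives

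$$Z(T-\tau)\ge(1-\varepsilon)A-L-(\varphi(A)+R)\kappa(\tau),\qquad0<\tau\le T. \tag{3.2}$$

Choose $L'$ such that $f_x\ge-L'$ for $x\ge-A_0$, and define
$$\omega(t)=\tfrac12Z(t)-\eta(T-t)-C_2,\qquad C_2=L+\big(L'+\tfrac12C_1\big)\kappa(T).$$

Finally let $\bar A=\max(A_0,\|\bar x\|+1)$. There is $\varepsilon_0>0$, depending on $\varphi$ only through its restriction to $[-\bar A,\bar A]$, such that

$$\sup x>\bar A\quad\Longrightarrow\quad\int_0^T(u-u_1)\,dt\ge\varepsilon_0. \tag{3.3}$$

Indeed, $u\le\bar u+(u-u_1)$. If $u-u_1$ is small in $L_1$, the state of the latter control exists on $[0,T]$ and stays below $\bar x+1$.

The next lemma is the central estimate.

**Lemma 2:** *Let $u\in\mathcal E$ be stationary, with an upper state satisfying $\sup x>\bar A$. Suppose that $\omega\ge1$ on $[T-d,T)$ for some $d\in(0,T]$. Then $d<T$ and $x$ is bounded.*

*The bound is determined by the data, by $d$, and by any numbers $B,\Omega\ge0$ such that $|x|\le B$ on $[0,T-d/2]$ and $\omega\ge-\Omega$ on $[0,T-d]$. It involves $\varphi$ only on the interval $|x|\le\max(B,\bar A)$.*

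**Proof:** Put $t_0=T-d$ and $t_1=T-d/2$.

*Step 1: Lowering the control.* Let $0\le v\le u-u_1$ and $u_\theta=u-\theta v$, with corresponding $x_\theta,w_\theta,Z_\theta$. For small $\theta>0$ the state $x_\theta$ still exceeds $A_0$ somewhere, so it is upper. By comparison, $-A_0<x_\theta\le x$. Hence $x_\theta$ exists on $[0,T)$, and
$$-C_1\le w_\theta\le w-\theta v.$$
By (A2) and $x-x_\theta=K(w-w_\theta)$,
$$\int_0^T f(x_\theta,u_\theta,t)\,dt\le\int_0^T f(x,u,t)\,dt+\big(L+L'\kappa(T)\big)\int_0^T(w-w_\theta)\,dt .$$
Thus $u_\theta\in\mathcal E$. The quadratic parts of $J(u)$ and $J(u_\theta)$ differ by
$$\Big(S(w-w_\theta),\tfrac12(Sw+Sw_\theta)-q\Big)=\lim_{t\uparrow T}\int_0^t(w-w_\theta)\Big(\tfrac12Z+\tfrac12Z_\theta-\eta(T-s)\Big)\,ds .$$
Since $Z_\theta\ge-C_1\kappa(T)$ by (3.1), we obtain
$$J(u)-J(u_\theta)\ge\int_0^T(w-w_\theta)\,\omega\,dt .$$

As $\theta\downarrow0$, the quotient $(w-w_\theta)/\theta$ converges uniformly on compact subintervals of $[0,T)$ to
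$$m=\varphi'(x)\zeta+v\ge v,\qquad\text{where }\ \zeta=K(\varphi'(x)\zeta+v).$$
The integrand is nonnegative on $[t_0,T)$. Fatou's lemma and stationarity therefore give

$$\int_0^T m\,\omega\,dt\le0. \tag{3.4}$$

*Step 2: Two choices of $v$.* Take first $v=(u-u_1)1_{[t_0,T]}$. Then $m=0$ before $t_0$, and (3.4) shows that
$$u=u_1\quad\text{a.e. on }[t_0,T].$$
By (3.3), $\int_0^{t_0}(u-u_1)\,dt\ge\varepsilon_0$. In particular $d<T$.

From now on let $v=u-u_1$, and let $C$ denote constants of the kind described in the lemma. We have

$$Kv\ge k(T)\varepsilon_0\quad\text{on }[t_0,T), \tag{3.5}$$

and (3.4) yields

$$\int_{t_0}^T\varphi'(x)\zeta\,dt\le\Omega\int_0^{t_0}m\,dt\le C. \tag{3.6}$$

*Step 3: Comparison of $\zeta$ with difference quotients of $x$.* Extend $w$ by zero and $x$ by $c(0)$ to negative times. For $0<h<d/4$ put $Dy(t)=(y(t)-y(t-h))/h$, so that $Dx=Dc+K(Dw)$.

Let $\chi$ be continuous, equal to $0$ for $t\le t_0+d/4$, equal to $1$ for $t\ge t_1$, and linear in between. Where $\chi\neq0$ we have $Du=0$, and hence $Dw=b_hDx$ with
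$$b_h(t)=\int_0^1\varphi'\big(\sigma x(t)+(1-\sigma)x(t-h)\big)\,d\sigma\ge0 .$$
Therefore $y_h=\chi Dx$ satisfies
$$y_h=K(b_hy_h)+r_h,\qquad r_h(t)=\chi(t)Dc(t)+\int_0^\infty\Lambda_t(s)\,Dw(s)\,ds .$$
Here $\Lambda_t(s)=(\chi(t)-\chi(s))k(t-s)$ for $s<t$, and $\Lambda_t(s)=0$ for $s\ge t$.

The function $\Lambda_t$ is absolutely continuous and vanishes for $s\ge t_1$. By (A1),
$$\int_0^\infty|\Lambda_t'(s)|\,ds\le\frac4d\int_0^T\big(k(\sigma)+\sigma|k'(\sigma)|\big)\,d\sigma\le C .$$
Moving the difference quotient onto $\Lambda_t$, we find
$$|r_h(t)|\le L+\Big|\int_0^{t_1}w(s)\,\frac{\Lambda_t(s)-\Lambda_t(s+h)}h\,ds\Big|\le C,$$
uniformly in $t<T$ and $h$. Since $r_h=0$ on $[0,t_0]$, (3.5) implies $|r_h|\le C\,Kv$ on $[0,T)$.

It follows that $|y_h|\le C\zeta_h$, where $\zeta_h=K(b_h\zeta_h+v)$. For $t_1<t<T$ this gives
$$\int_{t_1}^tD\big(\varphi(x)\big)\,ds=\int_{t_1}^tb_hy_h\,ds\le C\int_{t_1}^tb_h\zeta_h\,ds .$$
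As $h\to0$, we have $b_h\to\varphi'(x)$ and $\zeta_h\to\zeta$ uniformly on $[0,t]$. By (3.6),
$$\varphi(x(t))-\varphi(x(t_1))\le C\int_{t_1}^t\varphi'(x)\zeta\,ds\le C .$$
Hence $w\le C$ on $[0,T)$, and (1.2) bounds $x$. ■

To state the condition on the target, put
$$\Psi_\pm(\tau)=\sup_{a\ge0}\{a\mp2\varphi(\pm a)\kappa(\tau)\}.$$
These functions may take the value $+\infty$, and they tend to $+\infty$ as $\tau\downarrow0$.

**Theorem 2:** *Assume (A1)–(A3) and, for both signs,*

$$\limsup_{\tau\downarrow0}\ \frac{\pm\eta(\tau)}{\Psi_\pm(\tau)}<\frac12. \tag{3.7}$$

*Then every stationary $u\in\mathcal E$ is feasible, and (1.1–3) has an optimal control. Condition (3.7) holds for every $\varphi$ if $S^*q$ is bounded.*

**Proof:** Suppose that a stationary $u\in\mathcal E$ has an unbounded state. By symmetry we may take it to be upper. Then (3.2) holds for all $A\ge A_\varepsilon$, and $\varphi(A)\ge0$ for large $A$ by (2.2). For such $A$,
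$$(1-\varepsilon)A-\varphi(A)\kappa(\tau)\ge(1-\varepsilon)\big(A-2\varphi(A)\kappa(\tau)\big).$$
For small $\tau$, only large $a$ matter in the supremum defining $\Psi_+$. Hence
$$Z(T-\tau)\ge(1-\varepsilon)\Psi_+(\tau)-C .$$
In particular $\Psi_+(\tau)$ is finite. Taking $\varepsilon$ small and using (3.7), we get $\omega(t)\to+\infty$ as $t\uparrow T$. Lemma 2 shows that $x$ is bounded, a contradiction.

It remains to prove that $J$ attains its minimum on $\mathcal E$, since a minimizer is stationary and therefore feasible. Let $u_n\in\mathcal E$ be a minimizing sequence. Passing to a subsequence and using symmetry, we may assume that all states are upper and that $u_n\to u$ weakly\*.

Put $\hat w_n=w_n+C_1\ge0$. Since $f\ge0$, the sequence $S\hat w_n$ is bounded in $H$. Therefore

$$k(2d)\Big(\int_{T-d}^T\hat w_n\,dt\Big)^2\le\|S\hat w_n\|_H^2\le C,\qquad0<d\le T. \tag{3.8}$$

By (2.5) and (3.8) with $d=T$, the states $x_n$ are uniformly bounded on every $[0,t]$ with $t<T$. They are then equicontinuous there. A subsequence converges locally uniformly on $[0,T)$ to the state $x$ of $u$, and $w_n\to w$ weakly\* on every such interval.

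The kernel is positive, so
$$\|S((w+C_1)1_{[0,t]})\|_H\le\liminf\|S\hat w_n\|_H\le C.$$
This gives the first condition in the definition of $\mathcal E$.

Since $k(2d)\to\infty$ as $d\downarrow0$, (3.8) excludes concentration of $w_n$ at $T$. Hence for every $\sigma\in(0,T]$,
$$(Sw_n,e(\sigma))=\int_0^Tk(T-s+\sigma)w_n(s)\,ds\to(Sw,e(\sigma)).$$
The bounded sequence $Sw_n$ lies in the closed span of the $e(\sigma)$, so it converges weakly to $Sw$.

Finally, $f$ is nonnegative and convex in $u$, so its integral is lower semicontinuous along the sequence. Thus $u\in\mathcal E$ and $J(u)\le\liminf J(u_n)$. ■

For bounded $S^*q$ the estimate is uniform, without any bound on $J$.

**Theorem 3:** *Assume (A1)–(A3), and let $S^*q$ be bounded. Then there is $M$ such that $\|x\|<M$ for every stationary control. Moreover, the stationary controls and the optimal controls remain the same if $\varphi$ is replaced by any nondecreasing $C^1$-function that agrees with it on $[-M,M]$.*

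**Proof:** By symmetry it suffices to bound upper states from above. Choose $A_1\ge\bar A$ and $d<T$ such that
$$\tfrac12\big(A_1/2-L-1\big)-\|\eta\|-C_2\ge1,\qquad(|\varphi(A_1)|+R)\kappa(d)\le1 .$$
Let $u$ be stationary with $\sup x>A_1$. By (3.2), $\omega\ge1$ on $[T-d,T)$.

Lemma 2 also shows that $\omega\ge1$ cannot hold on all of $[0,T)$. In view of (3.1), this bounds $\int_0^T(w+C_1)\,dt$ independently of $u$. Now (2.5) provides $B$ and (3.1) provides $\Omega$, both independent of $u$. Lemma 2 gives the uniform bound.

All constants involve $\varphi$ only on a fixed compact interval, and we enlarge $M$ so that $(-M,M)$ contains it. The same bound then holds for every modified nonlinearity. The two objectives agree in an $L_\infty$-neighbourhood of any control with $\|x\|<M$, so they have the same stationary controls. By Theorem 2 both attain their minima, necessarily at stationary controls. Hence the optimal controls agree as well. ■

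In particular, under the assumptions of Theorem 3, the explosive problem can be replaced by one with a bounded nonlinearity.

We do not claim that the constant $1/2$ in (3.7) is best possible. For power laws, however, the order of growth is sharp. The counterexample uses a blow-up profile as target, an idea taken from [1].

**Theorem 4:** *Assume (A1) and (A2), with $\varphi(x)=|x|^{p-1}x+\lambda$ and $p>1$. Put $\gamma=(1-\alpha)/(p-1)$.*

*(i) If (A3) holds and $\eta(\tau)=o(\tau^{-\gamma})$ as $\tau\downarrow0$, then an optimal control exists. For $p\le(2-\alpha)/\alpha$, every $q\in H$ satisfies this condition on $\eta$.*

*(ii) Let $p>(2-\alpha)/\alpha$, $c=0$, $u_1<0<u_2$ and $f=\nu u^2/2$ with $\nu\ge0$. Then there are $\lambda>0$ and $q\in H$ with $\eta(\tau)=O(\tau^{-\gamma})$ such that feasible controls exist but none is optimal.*

**Proof:** (i) For small $\tau$, the functions $\Psi_\pm(\tau)$ are comparable to $\kappa(\tau)^{-1/(p-1)}$, and hence to $\tau^{-\gamma}$. So Theorem 2 applies.

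Further, $\|e(\tau)\|_H^2=k(2\tau)\to\infty$, while $(e(\tau),e(\sigma))\le k(\sigma)$. Thus $e(\tau)/\|e(\tau)\|_H$ tends weakly to zero, and $\eta(\tau)=o(\tau^{-\alpha/2})$ for every $q\in H$. The inequality $\gamma\ge\alpha/2$ is equivalent to $p\le(2-\alpha)/\alpha$.

(ii) For $\lambda\ge0$ let $x_\lambda$ solve $x=K(x^p+\lambda)$. Picard iteration from zero shows that $x_\lambda$ is nonnegative and nondecreasing in both $t$ and $\lambda$. Let $I$ be the set of $\lambda\ge0$ for which $x_\lambda$ exists on $[0,T]$. It is a relatively open interval containing $0$.

Let $\lambda\in I$ and $x_\lambda(t)\ge a>0$. Then $x_\lambda(t+h)\ge\kappa(h)a^p\ge2a$ for $h=Ca^{-1/\gamma}$, provided that $t+h\le T$. The successive doubling times form a geometric series, whose sum must exceed $T-t$. Hence
$$x_\lambda(t)\le C(T-t)^{-\gamma},$$
with $C$ independent of $\lambda\in I$. Since $x_\lambda\ge\lambda\kappa$, we get $I=[0,\lambda_*)$ with $0<\lambda_*<\infty$.

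By monotone convergence, $x_*=x_{\lambda_*}$ exists on $[0,T)$ and satisfies the same estimate. It is unbounded because $\lambda_*\notin I$. Thus

$$0\le w_*(t):=x_*(t)^p+\lambda_*\le C(T-t)^{-p\gamma},\qquad p\gamma=1-\alpha+\gamma<1-\alpha/2. \tag{3.9}$$

As $\|e(\tau)\|_H\le C\tau^{-\alpha/2}$, the integral $q=Sw_*$ converges absolutely in $H$. Moreover,
$$0\le\eta(\tau)\le C\int_0^\infty(\tau+\sigma)^{-\alpha}\sigma^{-p\gamma}\,d\sigma=C\tau^{-\gamma}.$$
Take $\lambda=\lambda_*$. For the control $u=0$ we have $Z(T-\tau)=\eta(\tau)$, so $\eta$ is unbounded by (3.2).

The constant controls $u=-\varepsilon$ are feasible for small $\varepsilon>0$, and $J(-\varepsilon)\to0$ by dominated convergence. A feasible control with $J(u)=0$ would satisfy $Sw=q$ with bounded $w$. This would give $\|\eta\|\le\kappa(T)\|w\|$, a contradiction. ■

## 4. Application to Parabolic Boundary Control Problems

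We return to the example of [6], with the boundary nonlinearity $\varphi(z)+u$. For $\nu\ge0$ and $q\in L_2(0,1)$, minimize

$$\frac12\int_0^1[z(T,\xi)-q(\xi)]^2\,d\xi+\frac\nu2\int_0^Tu^2(t)\,dt \tag{4.1}$$

subject to

$$\begin{aligned}&z_t=z_{\xi\xi}\quad\text{on }(0,T]\times(0,1),\qquad z(0,\xi)=0,\\ &z_\xi(t,0)=0,\qquad z_\xi(t,1)=\varphi(z(t,1))+u(t),\qquad|u(t)|\le1.\end{aligned} \tag{4.2}$$

As in [6], solutions are defined by means of the Neumann Green's function $G$. Put $x(t)=z(t,1)$, $H=L_2(0,1)$, $e(t)=G(\cdot,1,t)$ and
$$k(t)=G(1,1,t)=1+2\sum_{n\ge1}e^{-n^2\pi^2t}.$$
Then (4.1–2) takes the form (1.1–3) with $c=0$ and $Sw=z(T,\cdot)$. The series and the semigroup property give (A1) with $\alpha=1/2$. We also use

$$\int_0^1G(\xi,1,t)\,d\xi=1,\qquad0\le G(\xi,1,t)\le Ct^{-1/2}e^{-(1-\xi)^2/(4t)}\quad(0<t\le T). \tag{4.3}$$

A feasible control certainly exists if $|\varphi(0)|\le1$, since $u=-\varphi(0)$ produces $z=0$.

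**Theorem 5:** *(i) Let $\varphi\in C^1(\mathbb R)$ be nondecreasing and $q\in L_\infty(0,1)$. If (4.1–2) has a feasible control, then it has an optimal one. The temperatures $z$ of all stationary controls are uniformly bounded.*

*(ii) Let $\varphi(z)=|z|^{p-1}z+\lambda$, $p>1$, and $q\in L_r(0,1)$ with $r=\max(2,p-1)$. If there is a feasible control, then there is an optimal one.*

*(iii) For every $p>3$, $T>0$ and $\nu\ge0$ there are $\lambda>0$ and a target with*
$$0\le q(\xi)\le C(1-\xi)^{-1/(p-1)}$$
*such that the problem with $\varphi(z)=|z|^{p-1}z+\lambda$ has feasible controls but no optimal control. Thus the exponent $p-1$ in (ii) cannot be lowered.*

**Proof:** (i) By (4.3), $\|\eta\|\le\|q\|$, so Theorems 2 and 3 apply. A bound on $x$ bounds $w$, and hence $z$.

(ii) Hölder's inequality and (4.3) give $|\eta(\tau)|\le C\tau^{-1/(2r)}\|q\|_{L_r}$. Bounded functions are dense in $L_r$, so $\eta(\tau)=o(\tau^{-1/(2r)})$. Since $1/(2r)\le1/(2(p-1))=\gamma$, Theorem 4(i) applies.

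(iii) Take the target of Theorem 4(ii). By (3.9) and (4.3),
$$0\le q(\xi)\le C\int_0^\infty\sigma^{-1-\gamma}e^{-(1-\xi)^2/(4\sigma)}\,d\sigma=C(1-\xi)^{-2\gamma}.\qquad■$$

**Remark:** Part (i) remains true if $\varphi'$ is only bounded below, say by $-\lambda_0<0$. Apply Theorems 2 and 3 to $\varphi(z)+\lambda_0z$, using the Green's function of the boundary operator $z_\xi+\lambda_0z$. Its eigenfunction expansion again gives (A1), and it is nonnegative with integral at most $1$.

Arbitrary measurable dependence on $t$, which [6] permits, cannot be allowed. Take the example in (iii) with $\nu>0$, extend the horizon to $2T$, and replace $\varphi$ by $0$ after time $T$. The target $\int_0^TG(\cdot,1,2T-s)w_*(s)\,ds$ is smooth. The controls $u=-\varepsilon$ show that the infimum is zero. It could be attained only by $u=0$, which is not feasible.

The a priori bound also gives the second order condition of [6] a global consequence. Let $\varphi\in C^2$. For a feasible $u$, define the adjoint state $P=P(u)$ by
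$$P=S^*(Sw-q)+K^*(\varphi'(x)P).$$
The $L_2$-gradient of $J$ is $\nabla J(u)=\nu u+P(u)$, and its second derivative is
$$Q_u(v)=\|Sm\|_H^2+\int_0^T\big(P\varphi''(x)\zeta^2+\nu v^2\big)\,dt,\qquad m=\varphi'(x)\zeta+v,\quad\zeta=Km .$$
The sufficient condition of [6] is

$$Q_u(v)\ge\delta\|v\|_{L_2}^2\quad\text{for all }v,\text{ with some }\delta=\delta(u)>0. \tag{4.4}$$

**Theorem 6:** *Let $\varphi\in C^2(\mathbb R)$ be nondecreasing, $\nu>0$ and $q\in L_\infty(0,1)$, and suppose that a feasible control exists. If (4.4) holds at every stationary control, then there is exactly one stationary control, and it is optimal.*

**Proof:** By Theorem 3 we may assume that $\varphi$ is constant near $+\infty$ and near $-\infty$. Then all of $U_{ad}$ is feasible, and a standard connectedness argument applies. We equip $U_{ad}$ with the $L_2$-metric.

Weak\* convergence of controls implies uniform convergence of $x$ and $P$. Hence the forms $Q_u$ on $L_2$ are uniformly bounded and depend continuously on $u$. Choose $0<\theta<1/\nu$ so that their norms are at most $1/\theta$, and put
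$$F(u)=\operatorname{Proj}_{U_{ad}}\big(u-\theta\nabla J(u)\big).$$
This map is continuous, its fixed points are the stationary controls, and
$$J(F(u))\le J(u)-\|F(u)-u\|_{L_2}^2/(2\theta).$$
Along any orbit $u_{n+1}=F(u_n)$, therefore, $u_{n+1}-u_n\to0$. For a subsequence, $P(u_n)$ converges uniformly to some $P_\infty$. The map
$$u\mapsto\operatorname{Proj}_{U_{ad}}\big((1-\theta\nu)u-\theta P_\infty\big)$$
is a contraction, and the subsequence consists of approximate fixed points of it. So the subsequence converges in $L_2$, and its limit is stationary.

By (4.4), $F$ is a contraction on a small ball in $U_{ad}$ around each stationary control. Consequently every orbit converges, and the domains of attraction form a partition of $U_{ad}$ into relatively open sets. Since $U_{ad}$ is connected, there is only one stationary control. It is optimal by Theorem 5(i). ■

## References

[1] Amann, H.; P. Quittner: Optimal control problems with final observation governed by explosive parabolic equations. SIAM J. Control Optim., **44** (2005) 1215–1238.

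[2] Amann, H.; P. Quittner: Optimal control problems governed by semilinear parabolic equations with low regularity data. Adv. Differential Equations, **11** (2006) 1–33.

[3] Baras, P.; L. Cohen: Complete blow-up after $T_{\max}$ for the solution of a semilinear heat equation. J. Funct. Anal., **71** (1987) 142–174.

[4] Borel, É.: Sur les zéros des fonctions entières. Acta Math., **20** (1897) 357–396.

[5] Fila, M.; J.-S. Guo: Complete blow-up and incomplete quenching for the heat equation with a nonlinear boundary condition. Nonlinear Anal., **48** (2002) 995–1002.

[6] Goldberg, H.; F. Tröltzsch: Second order optimality conditions for a class of control problems governed by non-linear integral equations with application to parabolic boundary control. Optimization, **20** (1989) 5, 687–698.

[7] Gripenberg, G.; S.-O. Londen; O. Staffans: Volterra integral and functional equations. Cambridge University Press, Cambridge 1990.

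[8] Lin, P.; J. Yong: Controlled singular Volterra integral equations and Pontryagin maximum principle. SIAM J. Control Optim., **58** (2020) 136–164.

[9] Lions, J.-L.: Contrôle des systèmes distribués singuliers. Gauthier-Villars, Paris 1983.

[10] Vergara, V.; R. Zacher: Stability, instability, and blowup for time fractional and other nonlocal in time semilinear subdiffusion equations. J. Evol. Equ., **17** (2017) 599–626.
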